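# Sharp error bounds for stochastic gradient descent stopped by the Pflug diagnostic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pflug diagnostic of Chee and Toulis stops constant rate stochastic gradient descent when the running sum of inner products of successive gradients turns negative. They left open whether the error at that moment still depends on the starting point. We determine this error up to constant factors. The usual bias–variance bound extends to the stopped iterate if and only if the stationary distribution has a finite *fourth* moment. In the normal linear model, with initial distance $R$, burn-in $b$ and stationary tail index $\alpha\in(2,4)$, the mean squared error is of order $1+(R^\alpha+b)(R^2+b)^{2-\alpha}$ once the burn-in covers the transient phase. That phase lasts only $O(\log R)$ iterations, yet a polynomially long burn-in is needed when $3\le\alpha<4$, and no burn-in keeps the error bounded when $\alpha<3$. With heavy-tailed noise, implicit updates fail in this way at every learning rate.

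## 1 Introduction

Suppose that we wish to estimate
$$\theta_\star=\arg\min_{\theta\in\mathbb R^p}\mathbb E\,\ell(y,x^\top\theta)$$
from independent copies $(x_n,y_n)$ of $(x,y)$. Stochastic gradient descent (SGD) with constant learning rate $\gamma$ uses the explicit update
$$\theta_n=\theta_{n-1}-\gamma\nabla\ell(y_n,x_n^\top\theta_{n-1}).$$
The implicit update evaluates the gradient at $\theta_n$ instead. Put $R^2=1+\|\theta_0-\theta_\star\|^2$. Under standard conditions there are $\rho<1$ and $B$ such that
$$\mathbb E\|\theta_n-\theta_\star\|^2\le\rho^nR^2+B\tag{1}$$
(Bach and Moulines, 2011; Needell et al., 2014). The transient phase is therefore over after
$$b_R=2\log R/\log(1/\rho)$$
iterations. At every later deterministic iteration, the error is at most $B+1$.

Since $b_R$ is unknown, Chee and Toulis (2018), building on Pflug (1990), detect the end of the transient phase from the iterates. Given an integer burn-in $b\ge1$, their diagnostic is activated at
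$$\tau=\min\{n>b:S_n<0\},\qquad S_n=\sum_{j=2}^n(\theta_j-\theta_{j-1})^\top(\theta_{j-1}-\theta_{j-2}).$$
Here $S_n$ is $\gamma^2$ times the sum of inner products of successive gradients. The first open problem in their conclusion is to analyze the error at activation. On the strength of simulations, they suggest that it is uncorrelated with the starting point. In this paper we determine when (1) survives the replacement of $n$ by $\tau$, and how large the error is when it does not.

### 1.1 Related work and contributions

The closest negative result is due to Pesme et al. (2020). For quadratic objectives with additive noise, they show that after a reduction of the learning rate the sign of $S_n$ is asymptotically a fair coin as $\gamma\to0$, for $n=O(\gamma^{-q})$ with $q<2$. The diagnostic can thus be activated too early. Our lower bounds concern fixed $\gamma$, and they hold even when the burn-in makes early activation impossible.

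Chee and Li (2020) observe that a few large negative inner products drive the statistic in the stationary phase. Our analysis shows what such iterations do to $\theta_\tau$. Other stopping rules are studied by Li and Xie (2025) and Aolaritei and Jordan (2025). We know of no earlier bound on the mean squared error of $\theta_\tau$.

Three ideas from elsewhere are important here. First, convergence diagnostics can bias the output of a Markov chain (Cowles et al., 1999). Second, the increment that carries a random walk over a distant level is size-biased (Lorden, 1970); see Alsmeyer and Buckmann (2016) and Döring and Trottner (2021) for Markov-modulated walks. In our problem the level is created by the chain itself, and we need bounds on the state that are uniform in the starting point and the burn-in. Third, SGD can have power-law stationary tails even with normal data (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021; Damek and Mentemeier, 2024), through the mechanism of Kesten (1973). The stationary tail index used below is theirs.

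#### 1.1.1 Overview of results and contributions

Section 2 expresses the error at activation through the stationary distribution and derives the fourth moment criterion. Section 3 finds the joint dependence on $R$ and $b$ in the normal linear model, where a second transition appears at the third moment. It also treats implicit updates. Section 4 examines two natural repairs of the diagnostic. All proofs are in the appendix.

## 2 Error of the convergence diagnostic

We use the generalized linear loss $\ell(y,u)=-yu+f(u)$, and write $h=f'$ and $y=h(x^\top\theta_\star)+\varepsilon$. The quadratic loss corresponds to $h(u)=u$.

**Assumption 1.**

(a) The function $h$ is continuously differentiable, with $0<h_-\le h'\le h_+<\infty$. The update is explicit, or it is implicit and the loss is quadratic.

(b) The pair $(x,\varepsilon)$ has a continuous, strictly positive density on $\mathbb R^{p+1}$. Also $\mathbb E(\varepsilon\mid x)=0$, $\mathbb E\|x\|^4<\infty$ and $\mathbb E(\varepsilon^2\|x\|^2)<\infty$.

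(c) There are $\rho\in(0,1)$ and $B<\infty$ such that $\mathbb E\|\theta_1-\theta_\star\|^2\le\rho\|\theta_0-\theta_\star\|^2+(1-\rho)B$ for every $\theta_0$.

Part (c) is the one-step form of (1). Given (a) and (b), it holds for all small $\gamma$. Under Assumption 1 the iterates have a unique stationary distribution $\pi$ (Appendix A.1). With $V=1+\|\theta-\theta_\star\|^2$, define
$$\mathcal E=1+\mathbb E\|\theta_\tau-\theta_\star\|^2,\qquad \Phi(s)=\mathbb E_\pi[V\min(V,s)].$$
Thus $\Phi$ is a truncated fourth moment of $\pi$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the loss, the data distribution and $\gamma$, but never on $\theta_0$ or $b$. The symbol $\asymp$ means equality up to such constants.

**Theorem 1.** *Under Assumption 1,*
$$\mathcal E\le C\,[\rho^bR^2+\Phi(R^2+b)]\quad\text{for all }b,\qquad\qquad \mathcal E\ge c\,\Phi(R^2)\quad\text{for }b\le cR^2.$$
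*In particular, $\mathcal E\asymp\Phi(R^2)$ for $b_R\le b\le cR^2$. A bound $\mathcal E\le C(\tilde\rho^{\,b}R^2+1)$, with some $\tilde\rho\in(0,1)$, holds for all $\theta_0$ and $b$ if and only if $\pi$ has a finite fourth moment.*

*Remarks.* The intuition is as follows. With probability bounded below, the transient phase lifts $S_n$ to order $R^2$, after which it descends at constant speed. An excursion of the iterate to distance $t$ can lower $S_n$ by order $t^2$. Such an excursion can activate the diagnostic during roughly the last $\min(t^2,R^2)$ iterations of the descent. Large errors therefore receive the extra weight that appears in $\Phi$.

When the fourth moment is finite, Theorem 1 confirms the suggestion of Chee and Toulis up to constants. Otherwise the error at activation tends to infinity with $R$ throughout the range $b_R\le b\le cR^2$. This happens although every iteration at which the diagnostic is allowed to stop has mean squared error at most $B+1$.

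## 3 Quadratic loss model

By the *normal model* we mean explicit SGD with quadratic loss and independent $x\sim\mathcal N_p(0,I)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$ and $0<\gamma<2/(p+2)$. Assumption 1(c) then holds with equality, with $\rho=1-2\gamma+(p+2)\gamma^2$.

For a unit vector $e$, put $\varphi(q)=\mathbb E\|(I-\gamma xx^\top)e\|^q$. This function does not depend on $e$. It is convex and tends to infinity, with $\varphi(0)=1$ and $\varphi(2)=\rho<1$. So there is a unique $\alpha>2$ with $\varphi(\alpha)=1$, called the tail index.

**Theorem 2.** *In the normal model, $\pi$ has a finite fourth moment if and only if $\alpha>4$. If $2<\alpha<4$, then for all $\theta_0$ and $b$,*
$$c\,\Psi\le\mathcal E\le C(\Psi+\rho^bR^2),\qquad \Psi=1+\frac{R^\alpha+b}{(R^2+b)^{\alpha-2}}.$$
*If in addition $b_R\le b\le cR^2$ and $1\le t\le cR$, then*
$$\mathbb P(\|\theta_\tau-\theta_\star\|>t)\asymp t^{-(\alpha-2)},\qquad\text{whereas}\qquad\pi(\|\theta-\theta_\star\|>t)\asymp t^{-\alpha}.$$

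*Remarks.* Stopping lowers the tail index by exactly two. The error stays bounded in probability, but its upper quantiles and its mean square are inflated.

For $b\ge R^2$ we have $\Psi\asymp1+R^\alpha b^{2-\alpha}+b^{3-\alpha}$. The last term comes from excursions during the burn-in, each of which acts as a new distant starting point. When $\alpha<3$, a very long burn-in is thus harmful, even if SGD starts at $\theta_\star$.

### 3.1 Implicit update

Implicit updates remove the instability that creates heavy tails in the normal model. The error at activation is then governed by the noise term
$$w=\frac{\gamma\varepsilon x}{1+\gamma\|x\|^2}.$$

**Theorem 3.** *Consider the implicit update with quadratic loss, under Assumption 1(b). For every $\gamma>0$, Assumption 1(c) holds and*
$$\Phi(s)\asymp1+\mathbb E[\|w\|^2\min(\|w\|^2,s)],\qquad s\ge1.\tag{2}$$
*Suppose that $\varepsilon$ is independent of $x$ and $\mathbb P(|\varepsilon|>t)\asymp t^{-\alpha}$ for $t\ge1$, with $2<\alpha<4$. Then $\mathcal E\asymp R^{4-\alpha}$ for $b_R\le b\le cR^2$. If $\alpha<3$, then $\mathcal E\ge cR^{6-2\alpha}$ for every $b$.*

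*Remarks.* With normal noise, implicit SGD meets the fourth moment criterion at every learning rate. This gives a new reason for the preference of Chee and Toulis for implicit updates. With Student noise on three degrees of freedom, however, the error at activation is of order $R$ throughout $b_R\le b\le cR^2$, whatever the learning rate.

### 3.2 Illustration

Table 1 lists the regimes given by Theorems 1 and 2. The learning rates are rounded solutions of $\varphi(4)=1$, $\varphi(3)=1$ and $\varphi(2)=1$ for $p=1$. In that case the two unfavorable regimes cover about $42\%$ of the learning rates for which (1) holds. They narrow as $p$ grows, whereas Theorem 3 applies to all $\gamma$ and $p$.

**Table 1.** The normal model as $R\to\infty$.

| Tail index | $\gamma$ for $p=1$ | $\mathcal E$ for $b_R\le b\le cR^2$ | Burn-in that keeps $\mathcal E$ bounded |
|---|---|---|---|
| $\alpha>4$ | $0$ to $0.38$ | $\asymp1$ | order $\log R$ suffices |
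| $3\le\alpha<4$ | $0.38$ to $0.49$ | $\asymp R^{4-\alpha}$ | order $R^{\alpha/(\alpha-2)}$ is necessary and sufficient |
| $2<\alpha<3$ | $0.49$ to $0.67$ | $\asymp R^{4-\alpha}$ | none; $\min_b\mathcal E\asymp R^{\alpha(3-\alpha)}$, at $b\asymp R^\alpha$ |

## 4 Extensions and applications

One might try to repair the diagnostic by demanding stronger evidence, or by continuing for some time after activation.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) Let $\theta_0=\theta_\star$ and $b=1$, and replace the condition $S_n<0$ by $S_n<-u$, where $u\ge1$. Then $\mathcal E\asymp\Phi(u)$, uniformly in $u$.*

*(ii) In the normal model with $2<\alpha<4$ and $b_R\le b\le cR^2$, uniformly in integers $m\ge0$,*
$$1+\mathbb E\|\theta_{\tau+m}-\theta_\star\|^2\asymp1+\rho^mR^{4-\alpha}.$$

*(iii) Every finite stopping time $N>b$ satisfies*
$$\mathbb E\|\theta_{2N}-\theta_\star\|^2\le B+\rho^b(\rho^bR^2+B)/(1-\rho).$$

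*Remarks.* By (i), when the fourth moment is infinite, the error grows without bound as the threshold becomes stricter. By (ii), a fixed delay keeps the error bounded only if $m\ge(2-\alpha/2)b_R-O(1)$. A fixed fraction of the transient phase has to be repeated after convergence is declared.

By (iii), reporting $\theta_{2\tau}$ does work. The simulations of Chee and Toulis record the errors at $\tau/2$ and $2\tau$, so they do not test the effect described here.

## 5 Conclusion

The Pflug diagnostic tends to stop during large excursions of SGD. As a result, a second moment guarantee for the stopped iterate requires a fourth moment of the stationary distribution. In the normal model a long burn-in compensates for this exactly when the tail index is at least three.

Our constants depend on $\gamma$, and we have not studied the limit $\gamma\to0$. Assumption 1 also excludes the logistic loss and sampling from a finite data set. These cases remain open.

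## References

Alsmeyer, G. and F. Buckmann (2016). Fluctuation theory for Markov random walks. arXiv:1608.08377.

Aolaritei, L. and M. I. Jordan (2025). Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123.

Bach, F. and E. Moulines (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*.

Chee, J. and P. Li (2020). Understanding and detecting convergence for stochastic gradient descent with momentum. arXiv:2008.12224.

Chee, J. and P. Toulis (2018). Convergence diagnostics for stochastic gradient descent with constant learning rate. *AISTATS*. arXiv:1710.06382.

Cowles, M. K., G. O. Roberts and J. S. Rosenthal (1999). Possible biases induced by MCMC convergence diagnostics. *J. Stat. Comput. Simul.* 64.

Damek, E. and S. Mentemeier (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.

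Döring, L. and L. Trottner (2021). Stability of overshoots of Markov additive processes. arXiv:2102.03238.

Garsia, A. M. (1973). On a convex function inequality for martingales. *Ann. Probab.* 1.

Gürbüzbalaban, M., U. Şimşekli and L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.

Hodgkinson, L. and M. W. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML*.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

Li, X. and Q. Xie (2025). Coupling-based convergence diagnostic and stepsize scheme for stochastic gradient descent. *AAAI*. arXiv:2412.11341.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41.

Meyn, S. and R. L. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Needell, D., N. Srebro and R. Ward (2014). Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NIPS*.

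Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Pesme, S., A. Dieuleveut and N. Flammarion (2020). On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*. arXiv:2007.00534.

Pflug, G. C. (1990). Non-asymptotic confidence bounds for stochastic approximation algorithms with constant step size. *Monatsh. Math.* 110.

## A Proofs of theorems

Write
$$\eta_n=\theta_n-\theta_\star,\qquad d_n=\eta_n-\eta_{n-1},\qquad V_n=1+\|\eta_n\|^2,\qquad U_n=V_n+V_{n-1}.$$
Then $\mathcal E=\mathbb EV_\tau$ and $V_0=R^2$. We set $S_0=S_1=0$, let $\mathcal F_n$ be the history up to time $n$, and write $\mathbb E(X;A)=\mathbb E(X1_A)$. Since $|d_n^\top d_{n-1}|\le V_n+2V_{n-1}+V_{n-2}$,
$$|S_n-S_m|\le4\sum_{j=m-1}^nV_j,\qquad1\le m\le n.\tag{3}$$
Lemmas 1–5 use only the increments of $S$. They therefore hold, with the same constants, when a constant is added to $S$.

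### A.1 Regeneration

Put $g(x,\eta)=h(x^\top\theta_\star+x^\top\eta)-h(x^\top\theta_\star)$. Both updates have the form
$$d_n=\kappa(x_n)\,[\varepsilon_n-g(x_n,\eta_{n-1})]\,x_n,$$
with $\kappa=\gamma$ in the explicit case and $\kappa(x)=\gamma/(1+\gamma\|x\|^2)$ in the implicit case. The matrix $H=\mathbb E[\kappa(x)xx^\top]$ is positive definite. Let $\nu$ be the uniform distribution on the unit ball.

**Lemma 1.**

*(i) For each $r\ge1$ there is $\beta\in(0,1)$ such that $\mathbb P(\eta_1\in\cdot\mid\eta_0)\ge\beta\nu$ whenever $\|\eta_0\|\le r$.*

*(ii) Let $\delta>0$ and $0<\lambda\le1$. For the explicit update, any $\lambda\le1$ is allowed. Then*
$$\inf_{\|\eta_0\|\ge1}\mathbb P\big(\|\eta_1-\lambda\eta_0\|\le\delta\|\eta_0\|\;\big|\;\eta_0\big)>0.$$

*(iii) There are $c_0>0$ and an adapted process $(Z_n)_{n\ge1}$ with $|Z_n-S_n|\le CU_n$ and $\mathbb E(Z_{n+1}-Z_n\mid\mathcal F_n)\le-c_0$.*

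*Proof.* (i) Write $d_1=sx$, where $s=\kappa(x)[\varepsilon-g(x,\eta_0)]$. On $\{1\le\|x\|\le2,\ |s|\le r+1\}$ the density of $(x,s)$ is at least some $c>0$, uniformly in $\|\eta_0\|\le r$. For $0<\|v\|\le r+1$, the density of $d_1$ at $v$ is then at least
$$c\int_{\|v\|/2}^{\|v\|}s^{-p}\,ds\ge\tfrac c2(r+1)^{1-p}.$$

(ii) The data point $x=t\eta_0/\|\eta_0\|$, $\varepsilon=0$ gives $\eta_1=(1-\chi(t))\eta_0$, where $\chi$ is continuous and $\chi(0)=0$. In the explicit case $\chi(t)\ge\gamma h_-t^2$, and in the implicit case $\chi(t)=\gamma t^2/(1+\gamma t^2)$. So $\chi(t)=1-\lambda$ has a solution in a bounded interval that does not depend on $\eta_0$.

The map $(x,\varepsilon)\mapsto d_1/\|\eta_0\|$ is Lipschitz on bounded sets, uniformly in $\|\eta_0\|\ge1$. The event therefore contains a ball of fixed radius around this data point. The density is bounded below on all these balls.

(iii) Let
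$$F(\eta)=\mathbb E\big[\kappa(x)\{f(x^\top\theta_\star+x^\top\eta)-f(x^\top\theta_\star)-h(x^\top\theta_\star)x^\top\eta\}\big].$$
Then $F(0)=0$, $\nabla F(0)=0$, $h_-H\preceq\nabla^2F\preceq h_+H$, and $\mathbb E(d_{n+1}\mid\mathcal F_n)=-\nabla F(\eta_n)$. By Taylor's theorem,
$$D_n:=F(\eta_{n-1})-F(\eta_n)+d_n^\top\nabla F(\eta_n)\asymp\|d_n\|^2.$$
We have $\mathbb E(S_{n+1}-S_n\mid\mathcal F_n)=F(\eta_{n-1})-F(\eta_n)-D_n$. So $Z_n=S_n+F(\eta_{n-1})-D_n$ satisfies
$$\mathbb E(Z_{n+1}-Z_n\mid\mathcal F_n)=-\mathbb E(D_{n+1}\mid\mathcal F_n)\le-c\,\mathbb E\|\kappa(x)\varepsilon x\|^2<0,$$
where we used $\mathbb E(\varepsilon\mid x)=0$. ∎

By Assumption 1(c), we can fix $r\ge1$ such that
$$\mathbb E(V_{n+1}\mid\mathcal F_n)\le\tfrac{1+\rho}2V_n+C\,1\{\|\eta_n\|\le r\}.\tag{4}$$
We now use the splitting construction of Nummelin (1978), with the convention $\eta_{-1}=0$. Whenever $\|\eta_{n-1}\|\le r$ and $\|\eta_n\|\le r$, toss a coin with success probability $\beta$. On success, draw $\eta_{n+1}$ from $\nu$ and call $n+1$ a *regeneration time*. On failure, draw it from the residual distribution given by Lemma 1(i).

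The law of the iterates is unchanged, and $\mathcal F_n$ now also records the regenerations up to time $n$. A time $n$ with $\|\eta_n\|>1$ is never a regeneration time.

Let $T(n)$ be the first regeneration time after $n$. For some $C_0\ge1$,
$$\mathbb E\Big(\sum_{j=n}^{T(n)-1}V_j\;\Big|\;\mathcal F_n\Big)\le C_0V_n.\tag{5}$$
Indeed, each visit to $\{\|\eta\|\le r\}$ is followed within two steps by a regeneration with probability at least $\beta^2$. The expected number of visits in $[n,T(n))$ is thus at most $2/\beta^2$, and summing (4) gives (5).

The stretches between regeneration times, called *cycles*, are i.i.d. Each is distributed as $(\eta_n)_{0\le n<T}$ with $\eta_0\sim\nu$ and $T=T(0)$. Put $Y=\sum_{n<T}V_n$, so that $\mathbb E_\nu T\le\mathbb E_\nu Y<\infty$. The standard cycle formula (Meyn and Tweedie, 2009, Chapter 10) says that the stationary distribution is unique and satisfies
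$$\mathbb E_\pi\phi(\eta)=\mathbb E_\nu\sum_{n<T}\phi(\eta_n)\Big/\mathbb E_\nu T,\qquad\phi\ge0.\tag{6}$$
In particular $\mathbb E_\pi V<\infty$. The function $\Phi$ is increasing and concave, with $\Phi(1)\ge1$. We use freely that $\Phi(Cs)\le C\Phi(s)$ for $C\ge1$, and that $\Phi(s+u)\le\Phi(s)+u\,\mathbb E_\pi V$.

When we condition on $\mathcal F_m$, we use the following notation.

- $T_1<T_2<\cdots$ are the regeneration times after $m$.
- $Y_0=\sum_{m\le n<T_1}V_n$, and $Y_i=\sum_{T_i\le n<T_{i+1}}V_n$ for $i\ge1$.
- $\mathcal G_i$ is generated by $T_i$ and the history up to $T_i-1$. Cycle $i$ is independent of $\mathcal G_i$.
- $L_i=S_{T_i-1}$, which is $\mathcal G_i$-measurable.

The two iterates before $T_i$ have norm at most $r$. So for $m\ge1$, (3) gives a constant $C_1$ with
$$|S_n-L_i|\le C_1\sum_{j=T_i}^nV_j,\qquad n\ge T_i.\tag{7}$$

### A.2 Large values within a cycle

For $z>0$, define
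$$N_z=\min\{n:V_0+\dots+V_n>z\},\qquad X_z=V_{N_z}1\{N_z<T\}.$$
Note that $N_z\le z$ and $\{N_z<T\}=\{Y>z\}$. The next proof adapts the argument behind the convex function inequality of Garsia (1973).

**Lemma 2.** *Let $\delta_0=1/(2C_0)$. For a deterministic start or for $\eta_0\sim\nu$, and all $s>0$,*
$$\mathbb E[Y\min(Y,s)]\le4C_0\int_0^s\mathbb E(X_z;X_z\ge\delta_0z)\,dz.$$
*When $\eta_0\sim\nu$, both sides are $\asymp\Phi(s)$.*

*Proof.* Applying (5) at time $N_z$ gives
$$\mathbb E(Y-z)_+\le C_0\mathbb EX_z\le C_0\mathbb E(X_z;X_z\ge\delta_0z)+\tfrac12z\,\mathbb P(Y>z).$$
Integrate over $(0,s)$. The integral $I$ of the left side is finite, and
$$I\ge\tfrac12\mathbb E[Y\min(Y,s)]\ge\int_0^sz\,\mathbb P(Y>z)\,dz.$$
The last term of the first display thus contributes at most $I/2$. Absorbing it proves the inequality.

Under $\nu$, the left side of the lemma is at least $\mathbb E\sum_{n<T}V_n\min(V_n,s)$. The integral on the right is at most $\mathbb E\sum_{n<T}V_n\min(V_n/\delta_0,s)$. Both are $\asymp\Phi(s)$ by (6). ∎

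**Lemma 3.** *Fix $\Lambda\ge8$, and put $J(z)=\mathbb E_\nu(X_z;X_z\ge\Lambda z)$. Then*
$$\Phi(s)\le C\Big(1+\int_0^sJ(z)\,dz\Big).$$
*For the implicit update, (2) also holds.*

*Proof.* *Explicit update.* Fix $\delta>0$, let $z\ge2/\delta$, and put $z'=(1+\Lambda)z$. On $\{\delta z\le X_z<\Lambda z\}$ we have $V_0+\dots+V_{N_z}\le z'$ and $\|\eta_{N_z}\|^2\ge\delta z/2\ge1$. Lemma 1(ii) with a large negative $\lambda$ gives $V_{N_z+1}>\max(\Lambda z',2)$ with conditional probability at least $c$. In that case $N_{z'}=N_z+1<T$. Hence
$$\mathbb P_\nu(X_{z'}\ge\Lambda z')\ge c\,\mathbb P_\nu(\delta z\le X_z<\Lambda z).\tag{8}$$
With $\delta=\delta_0$ we obtain $\mathbb E_\nu(X_z;X_z\ge\delta_0z)\le J(z)+CJ(z')$. Integrate up to $s/(1+\Lambda)$ and use Lemma 2. The range $z<2/\delta_0$ contributes at most a constant, since $X_z\le Y$.

*Implicit update.* Here $\eta_n=A_n\eta_{n-1}+w_n$, with $A_n=I-\kappa(x_n)x_nx_n^\top$ and $0\prec A_n\preceq I$. Thus $\mathbb EA_n^2\preceq I-H$, and Assumption 1(c) holds for every $\gamma$ with $\rho=1-\lambda_{\min}(H)$. Put $W(s)=\mathbb E[\|w\|^2\min(\|w\|^2,s)]$.

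Under $\nu$ we have $\|\eta_1\|\ge\|w_1\|-1$. For $z\ge2$, the event $\|w_1\|^2\ge4\Lambda z$ therefore forces $N_z=1<T$ and $X_z\ge\|w_1\|^2/4$. So $J(z)\ge\frac14\mathbb E(\|w\|^2;\|w\|^2\ge4\Lambda z)$. Together with Lemma 2, this gives
$$1+W(s)\le C\Big(1+\int_0^sJ(z)\,dz\Big)\le C\Phi(s),\qquad s\ge1.$$

It remains to show that $\Phi(s)\le C(1+W(s))$. The stationary $\eta$ is distributed as $\sum_{j\ge0}\Pi_jw_{j+1}$, where $\Pi_j=A_1\cdots A_j$. The matrix $\Pi_j$ is independent of $w_{j+1}$, with $\|\Pi_j\|\le1$ and $\mathbb E\|\Pi_j\|^2\le p\rho^j$.

The function $\psi(t)=\int_0^s(t^2-z)_+\,dz$ is convex and increasing on $t\ge0$. It lies between $\frac12t^2\min(t^2,s)$ and $t^2\min(t^2,s)$. Take weights $q_j=(1-q)q^j$ with $\rho<q^3<1$. By Jensen's inequality,
$$\mathbb E_\pi\psi(\|\eta\|)\le\sum_jq_j\,\mathbb E\,\psi\big(\|\Pi_j\|\|w_{j+1}\|/q_j\big)\le\sum_jq_j^{-3}p\rho^j\,W(s)\le CW(s).$$
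Finally, $V\min(V,s)\le2V+2\psi(\|\eta\|)$. ∎

### A.3 The descent of the statistic

**Lemma 4.** *Let $m\ge1$, let $u\ge0$ be $\mathcal F_m$-measurable, and put $\tau'=\min\{n>m:S_n<S_m-u\}$. Then $\mathbb E(\tau'-m\mid\mathcal F_m)\le C(u+U_m)$.*

*Proof.* Condition on $\mathcal F_m$, and let $\bar\tau=\min(\tau',m')$ for an integer $m'>m$. We have $S_{\bar\tau-1}\ge S_m-u$. Optional stopping in Lemma 1(iii), together with (3), gives
$$c_0\,\mathbb E(\bar\tau-m)\le\mathbb E(Z_m-Z_{\bar\tau})\le u+C\,\mathbb E\max_{m-1\le n\le\bar\tau}V_n.$$
For any $D>0$, the maximum is at most
$$V_{m-1}+Y_0+D+\sum_{i\ge1}Y_i1\{Y_i>D,\ T_i\le\bar\tau\}.$$
The event $\{T_i\le\bar\tau\}$ belongs to $\mathcal G_i$ and occurs for at most $\bar\tau-m$ indices. The last sum therefore has mean at most $\mathbb E_\nu(Y;Y>D)\,\mathbb E(\bar\tau-m)$. Fix $D$ large enough to absorb this term on the left. Then use (5) and let $m'\to\infty$. ∎

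**Lemma 5.**

*(i) For all $z>0$,*
$$\mathbb E(V_\tau\mid\mathcal F_b)\le C[U_b+\Phi(S_b^+)],\qquad\mathbb P(V_\tau>z\mid\mathcal F_b)\le C[V_b+\Phi(z)]/z.$$

*(ii) There are constants $K$, $\Lambda\ge8$ and $z_0$ such that, on $\{S_b\ge KU_b\}$,*
$$\mathbb E(V_\tau\mid\mathcal F_b)\ge c\,\Phi(S_b),$$
$$\mathbb P(V_\tau\ge z\mid\mathcal F_b)\ge cz\,\mathbb P_\nu(X_z\ge\Lambda z)\quad\text{for }z_0\le z\le S_b/K.$$

*Proof.* Condition on $\mathcal F_b$ throughout.

(i) Let $G(z)$ be the expected number of $i$ with $T_i\le\tau$ and $L_i\le z$. We claim that
$$G(z)\le C\min(1+z,\ S_b^++U_b).\tag{9}$$
The count is at most $\tau-b$, so Lemma 4 gives the second bound and shows that $\tau$ is finite. For the first, let $N$ be the first $n\ge b$ with $S_n\le z$, $\|\eta_{n-1}\|\le r$ and $\|\eta_n\|\le r$. Every counted $i$ has $N<T_i\le\tau$. On $\{N<\tau\}$, Lemma 4 gives $\mathbb E(\tau-N\mid\mathcal F_N)\le C(1+z)$. This proves (9).

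If $\tau<T_1$, then $V_\tau\le Y_0$. If $\tau$ falls in cycle $i$, then $V_\tau\le Y_i$, and $L_i\le C_1Y_i$ by (7). Since $Y_i$ is independent of $\mathcal G_i$,
$$\mathbb EV_\tau\le C_0V_b+\mathbb E_\nu[Y\,G(C_1Y)]\le C_0V_b+C\,\Phi(S_b^++U_b),$$
by (9) and Lemma 2. In the same way,
$$\mathbb P(\tau\text{ falls in a cycle }i\ge1\text{ with }Y_i>z)\le C\,\mathbb E_\nu(Y;Y>z)\le C\Phi(z)/z.\tag{10}$$
Together with $\mathbb P(Y_0>z)\le C_0V_b/z$, these bounds prove (i).

(ii) Take $K=32C_0+8C_1$. Let $z_0\le z\le S_b/K$ and put $v=C_1z$, so that $S_b\ge8v$. Call cycle $i$ *ready at level $z$* if $T_i\le\tau$ and $L_i\in[2v,4v]$. This event belongs to $\mathcal G_i$.

*Step 1: the expected number of ready cycles is at least $cz$.* Let $\tau'=\min\{n>b:S_n<3v\}$. By (3) and (5),
$$\mathbb P(\tau'<T_1)\le8C_0U_b/S_b\le\tfrac14.$$
Apply (10) to the statistic $S-3v$. The probability that $\tau'$ falls in a cycle with $Y_i>z/4$ is at most $C\,\mathbb E_\nu(Y;Y>z/4)$. We fix $z_0\ge1+r^2$ so large that this is at most $1/4$.

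With probability at least $1/2$, therefore, $\tau'$ falls in a cycle $i\ge1$ with $Y_i\le z/4$. By (7), we then have $L_i\in[3v,13v/4]$, and $S$ stays in $[11v/4,7v/2]$ during that cycle.

Let $j=\lfloor z/(4\mathbb E_\nu Y)\rfloor$. With conditional probability at least $1/2$, we have $Y_{i+1}+\dots+Y_{i+j}\le z/2$. Then $S$ stays in $[2v,4v]$ during these cycles, and cycles $i+1,\dots,i+j+1$ are ready. The expected number of ready cycles is thus at least $(j+1)/4\ge cz$.

*Step 2: a large value in a ready cycle activates the diagnostic.* Suppose that cycle $i$ is ready and that its copy of $X_z$ is at least $\Lambda z$. Let $n$ be the time at which this value occurs, and put $t=\|\eta_n\|$.

By (7), $S$ lies in $[v,5v]$ from time $T_i-1$ to time $n-1$, so $\tau\ge n$. Also $\|\eta_{n-1}\|$ and $\|\eta_{n-2}\|$ are at most $\sqrt z$. By Lemma 1(ii), with conditional probability at least $c$ we have $\|\eta_{n+1}-\eta_n/2\|\le t/8$. In that case
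$$S_{n+1}\le5C_1z+2\sqrt z\,(t+\sqrt z)+\tfrac58\sqrt z\,t-\tfrac38t^2.$$
Since $t^2\ge(\Lambda-1)z$, we can fix $\Lambda\ge8$ so large that the right side is negative and $\|\eta_{n+1}\|\ge3t/8>1$. Then $\tau\in\{n,n+1\}$ falls in cycle $i$, and $V_\tau\ge V_n/8\ge z$.

These events are disjoint for different $i$. Summing their probabilities and using Step 1 proves the tail bound.

*Step 3: summing over levels.* By Step 2, whenever cycle $i$ is ready at level $z$,
$$\mathbb E(V_\tau;\ \tau\text{ falls in cycle }i\mid\mathcal G_i)\ge cJ(z).$$
The levels at which a given cycle is ready have measure at most $\log2$ under $dz/z$. Integrate against $dz/z$, sum over $i$, and use Step 1. This gives
$$\mathbb EV_\tau\ge c\int_{[z_0,\,S_b/K]}J(z)\,dz.$$
Also $\mathbb EV_\tau\ge1$ and $\int_0^{z_0}J\le z_0\mathbb E_\nu Y$. Lemma 3 now yields $\mathbb EV_\tau\ge c\,\Phi(S_b/K)\ge c\,\Phi(S_b)$. ∎

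The last lemma shows that one distant iterate during the burn-in can leave the statistic high.

**Lemma 6.** *There are constants $k$ and $\Lambda_1$ with the following property. Let $N$ be a stopping time. On the event*
$$N+k\le b,\qquad V_N\ge\Lambda_1\Big(b+\sum_{n<N}V_n\Big),\tag{11}$$
*we have $S_b\ge\max(V_N/24,\,KU_b)$ with probability at least $c$ given $\mathcal F_N$. Hence $\mathbb E(V_\tau\mid\mathcal F_N)\ge c\,\Phi(V_N)$ on (11). If $N=0$, we may also require that $S_n>0$ for $2\le n\le b$.*

*Proof.* Let $t=\|\eta_N\|$ and $k\ge3$. For large $\Lambda_1$, (11) gives $V_N\le2t^2$ and $\sum_{n<N}V_n\le2t^2/\Lambda_1$. Using (3) for $S_{N-1}$, and Cauchy–Schwarz for the last increment, we get $|S_N|\le Ct^2/\sqrt{\Lambda_1}$.

Consider the path that multiplies $\eta_N$ successively by the $k$ factors $1,\frac12,\dots,\frac12$. If $N=0$, take all factors equal to $\frac12$. Along this path every new increment of $S$ is nonnegative, and the first two halvings contribute $t^2/8$.

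Apply Lemma 1(ii) $k$ times, with a small tolerance that depends only on $k$. All norms involved exceed $1$ once $\Lambda_1$ is large, and $\|d_N\|\le2t$ if $N\ge1$. With conditional probability at least $c(k)>0$, we obtain
$$S_{N+k}-S_N\ge t^2/10,\qquad\max(\|\eta_{N+k-1}\|,\|\eta_{N+k}\|)\le2^{3-k}t.$$
If $N=0$, we also obtain $S_n\ge t^2/10$ for $2\le n\le k$.

By Assumption 1(c) and Markov's inequality, with further conditional probability at least $1/2$,
$$\sum_{n=N+k-1}^bV_n\le\omega t^2,\qquad\omega=C(4^{-k}+\Lambda_1^{-1}),$$
where $C$ does not depend on $k$ or $\Lambda_1$. Then $U_b\le\omega t^2$, and (3) gives
$$S_n\ge\big(\tfrac1{10}-C\Lambda_1^{-1/2}-4\omega\big)t^2,\qquad N+k\le n\le b.$$
Choose $k$, and then $\Lambda_1$, so that the bracket is at least $1/12$ and $\omega\le1/(12K)$. The bound on $\mathbb E(V_\tau\mid\mathcal F_N)$ follows from Lemma 5(ii). ∎

### A.4 Proof of Theorem 1

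By (1) and (3), $\mathbb EU_b\le C(1+\rho^bR^2)$ and $\mathbb ES_b^+\le C(R^2+b)$. Lemma 5(i) and the concavity of $\Phi$ give the upper bound.

For the lower bound, let $b\le R^2/\Lambda_1$. We may assume that $R^2\ge\Lambda_1k$, since otherwise $\mathcal E\ge1$ suffices. Apply Lemma 6 with $N=0$ and burn-in $b'=\max(b,k)$. With probability at least $c$,
$$S_{b'}\ge\max(R^2/24,\,KU_{b'})\quad\text{and}\quad S_n>0\ \text{ for }2\le n\le b'.\tag{12}$$
On this event the burn-ins $b$ and $b'$ give the same $\tau$. Lemma 5(ii) yields $\mathcal E\ge c\,\Phi(R^2)$.

Finally, $\Phi(s)\uparrow\mathbb E_\pi V^2$ as $s\to\infty$. If the limit is finite, the upper bound has the stated form with $\tilde\rho=\rho$. If it is infinite, take $b=\lfloor R^2/\Lambda_1\rfloor$ and $R\to\infty$. Then $\tilde\rho^{\,b}R^2\to0$ for every $\tilde\rho\in(0,1)$, while $\mathcal E\to\infty$. ∎

### A.5 Proof of Theorem 2

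Now $\eta_n=A_n\eta_{n-1}+w_n$, with $A_n=I-\gamma x_nx_n^\top$ and $w_n=\gamma\varepsilon_nx_n$. Since $\varphi(\alpha)=1$, the strict form of Jensen's inequality, applied given $x_{n+1}$, yields
$$\mathbb E(\|\eta_{n+1}\|^\alpha\mid\mathcal F_n)>\|\eta_n\|^\alpha.\tag{13}$$
So $\pi$ has no finite moment of order $\alpha$. If $\alpha>4$, then $\varphi(4)<1$, and the stationary series $\sum_jA_1\cdots A_jw_{j+1}$ converges in $L^4$. This proves the first claim. From now on let $a=\alpha/2\in(1,2)$.

*Step 1: upper bounds for a cycle.* Taylor's theorem gives
$$\|u+w\|^\alpha\le\|u\|^\alpha+\alpha\|u\|^{\alpha-2}u^\top w+C(\|u\|^{\alpha-2}\|w\|^2+\|w\|^\alpha).$$
Take $u=A_{n+1}\eta_n$ and $w=w_{n+1}$. The linear term has mean zero, $\alpha-2\le2$, and the data have all moments. Hence
$$\mathbb E(\|\eta_{n+1}\|^\alpha\mid\mathcal F_n)\le\|\eta_n\|^\alpha+CV_n,\qquad\mathbb E(V_{n+1}^2\mid\mathcal F_n)\le CV_n^2,\tag{14}$$
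where the second bound is immediate from the update.

Put $Q=R^\alpha$ for a deterministic start, and $Q=1$ for $\eta_0\sim\nu$. Optional stopping at the bounded time $N=\min(N_z,T)$ gives
$$\mathbb EX_z^a\le C(1+\mathbb E\|\eta_0\|^\alpha+\mathbb EY)\le CQ.$$
Thus $\mathbb E(X_z;X_z\ge\delta_0z)\le CQz^{1-a}$. By Lemma 2, for all $s>0$,
$$\mathbb E[Y\min(Y,s)]\le CQs^{2-a},\qquad\mathbb P(Y>s)\le CQs^{-a}.\tag{15}$$

*Step 2: lower bounds for a cycle.* Suppose that either $\eta_0\sim\nu$ and $z\ge2$, or $\eta_0$ is deterministic with $\|\eta_0\|\ge2$ and $z\ge R^2$. Then $N\ge1$, and (13) gives
$$\mathbb EX_z^a\ge\mathbb E\|\eta_N\|^\alpha-\mathbb E\|\eta_T\|^\alpha\ge\mathbb E\|\eta_1\|^\alpha-\mathbb E\|\eta_T\|^\alpha\ge cQ.$$
The last step uses $\eta_T\sim\nu$ and, when $\eta_0\sim\nu$, the strictness of (13).

By (15), $\mathbb E(X_z^a;X_z<\delta z)\le C\delta^aQ$. So $\mathbb E(X_z^a;X_z\ge\delta_1z)\ge cQ$ for a small constant $\delta_1\in(0,1)$. On the other hand, (14) and (15) give
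$$\mathbb EX_z^2\le\mathbb E\sum_{n=1}^NV_n^2\le C\,\mathbb E\sum_{n<N}V_n^2\le C\,\mathbb E[\min(Y,z)^2]\le CQz^{2-a}.$$
By Hölder's inequality, $cQ\le(\mathbb EX_z^2)^{a/2}\,\mathbb P(X_z\ge\delta_1z)^{1-a/2}$. Therefore
$$\mathbb P(X_z\ge\delta_1z)\ge cQz^{-a}.\tag{16}$$
Lemma 2, (15) and (16) show that $\Phi(s)\asymp s^{2-a}$ for $s\ge1$. Also $\pi(V>z)\asymp z^{-a}$ for $z\ge1$. Here the upper bound follows from $\pi(V>z)\le\Phi(z)/z^2$, and the lower bound from (6) and (16).

*Step 3: the upper bound on $\mathcal E$.* We first prove, by truncation, that
$$\mathbb P(S_b>s)\le C(R^\alpha+b)(R^2+b+s)^{-a},\qquad s>0.\tag{17}$$
Put $z=s+b$. We may assume that $z\ge R^2$ and that $z$ is large, since otherwise (17) is trivial. The times $0,\dots,b$ are covered by the initial stretch and the first $b$ cycles. By (15),
$$\Gamma:=\sum_{n\le b}\mathbb E[V_n\min(V_n,z)]\le C(R^\alpha+b)z^{2-a}.$$
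For a small constant $\delta$, let $N'$ be the first $n$ with $V_n>\delta z$. Then $\mathbb P(N'\le b)\le\Gamma/(\delta z)^2$.

Let $\xi_{n+1}=Z_{n+1}-\mathbb E(Z_{n+1}\mid\mathcal F_n)$ and $M=\sum_{n=1}^{b-1}\xi_{n+1}1\{N'>n\}$. By (3), (14) and Lemma 1(iii), $\mathbb E(\xi_{n+1}^2\mid\mathcal F_n)\le CU_n^2$. Hence $\mathbb EM^2\le C\Gamma$. On $\{N'>b,\ S_b>s\}$, Lemma 1(iii) gives
$$M\ge s+c_0(b-1)-C\delta z\ge cz.$$
Chebyshev's inequality now proves (17). Integrating (17), and using $1<a<2$, we get
$$\mathbb E(S_b^+)^{2-a}\le C(R^\alpha+b)\int_0^\infty\frac{s^{1-a}\,ds}{(R^2+b+s)^a}\le C(R^\alpha+b)(R^2+b)^{2-\alpha}.$$
Lemma 5(i) gives $\mathcal E\le C(\Psi+\rho^bR^2)$.

*Step 4: the lower bound on $\mathcal E$.* If $b\le R^2/\Lambda_1$, then $\Psi\asymp R^{4-\alpha}$ and Theorem 1 applies. So let $b>R^2/\Lambda_1$. We may assume that $b$ is large, since otherwise $\Psi$ is bounded.

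Put $z=b/4$. We construct a stopping time $N$, possibly infinite, such that
$$\mathbb P(N<\infty)\ge c(R^\alpha+b)b^{-a},$$
and such that $\sum_{n<N}V_n\le b/2$ and $V_N\ge\delta_1z$ on $\{N<\infty\}$.

- If $R^2>z$, take $N=0$.
- If $R^2\le z$ and $R^\alpha\ge b$, take $N=N_z$ on $\{X_z\ge\delta_1z\}$ and use (16).
- If $R^\alpha<b$, number the cycles from time $0$. For large $b$ we have $\mathbb EY_0\le C_0b^{1/a}\le z/4$. For $1\le i\le z/(4\mathbb E_\nu Y)$, consider the event that $Y_0+\dots+Y_{i-1}\le z$ and that cycle $i$ has $X_z\ge\delta_1z$. By Markov's inequality and (16), its probability is at least $cz^{-a}$. These events are disjoint, because the second condition forces $Y_i>z$. On their union, let $N$ be the time at which that value $X_z$ occurs.

On $\{N<\infty\}$ we have $N\le b/2$ and $b+\sum_{n\le N}V_n\le(1+6/\delta_1)V_N$. By Lemma 1(ii) with a large negative $\lambda$, the time $N+1$ satisfies (11) with conditional probability at least $c$. Lemma 6 yields
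$$\mathcal E\ge c(R^\alpha+b)b^{-a}\,\Phi(b)\ge c(R^\alpha+b)b^{2-\alpha}.$$
Together with $\mathcal E\ge1$, this gives $\mathcal E\ge c\Psi$.

*Step 5: the tail at activation.* For $b\ge b_R$ and $z\ge1$, Lemma 5(i) gives $\mathbb P(V_\tau>z)\le Cz^{1-a}$.

For the converse, let $b\le R^2/\Lambda_1$, and let $z$ be large with $z'=(1+\Lambda)z\le R^2/(24K)$. On the event (12), apply Lemma 5(ii) at both $z$ and $z'$. By (8) with $\delta=\delta_1$, and by (16),
$$\mathbb P(V_\tau\ge z)\ge cz\big[\mathbb P_\nu(X_z\ge\Lambda z)+\mathbb P_\nu(X_{z'}\ge\Lambda z')\big]\ge cz\,\mathbb P_\nu(X_z\ge\delta_1z)\ge cz^{1-a}.$$
Take $z$ to be a large constant multiple of $t^2$. This is allowed for $1\le t\le cR$. ∎

### A.6 Proof of Theorem 3

Assumption 1(c) and (2) were established in the proof of Lemma 3. Under the tail condition, $\|w\|$ is the product of $|\varepsilon|$ and an independent, bounded, positive variable. So $\mathbb P(\|w\|>t)\asymp t^{-\alpha}$ for $t\ge1$, and (2) gives $\Phi(s)\asymp s^{2-\alpha/2}$. Theorem 1 then gives $\mathcal E\asymp R^{4-\alpha}$ in the stated range.

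Let $\alpha<3$. We may assume that $R$ is large. If $b\le R^2/\Lambda_1$, Theorem 1 gives $\mathcal E\ge cR^{4-\alpha}\ge cR^{6-2\alpha}$.

If $b>R^2/\Lambda_1$, then (1) gives a constant $C_2$ with $\mathbb P(\sum_{n\le b}V_n\le C_2b)\ge1/2$. For $1\le n\le b/2$, the events
$$\Big\{\sum_{j<n}V_j\le C_2b,\quad V_n\ge\Lambda_1(1+C_2)b\Big\}$$
are disjoint and imply (11) with $N=n$. Since $\|\eta_n\|\ge\|w_n\|-\|\eta_{n-1}\|$, each has probability at least $\frac12\mathbb P(\|w\|\ge C\sqrt b)\ge cb^{-\alpha/2}$. By Lemma 6,
$$\mathcal E\ge cb^{1-\alpha/2}\,\Phi(b)\ge cb^{3-\alpha}\ge cR^{6-2\alpha}.\qquad∎$$

### A.7 Proof of Theorem 4

(i) Apply Lemma 5 to $S+u$, which equals $u$ at time $1$. Since $\mathbb EU_1\le C$, part (i) gives $\mathcal E\le C\Phi(u)$. For large $u$ we have $\mathbb P(KU_1\le u)\ge1/2$, and part (ii) gives the reverse bound. For bounded $u$, use $\mathcal E\ge1$.

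(ii) In the normal model Assumption 1(c) is an equality. By the strong Markov property,
$$\mathbb E\|\eta_{\tau+m}\|^2=\rho^m\,\mathbb E\|\eta_\tau\|^2+(1-\rho^m)B.$$
Now apply Theorem 2.

(iii) On $\{N=n\}$ we have $\mathbb E(\|\eta_{2n}\|^2\mid\mathcal F_n)\le\rho^n\|\eta_n\|^2+B$. Summing over $n>b$ and using (1),
$$\mathbb E\|\eta_{2N}\|^2\le B+\sum_{n>b}\rho^n(\rho^nR^2+B)\le B+\frac{\rho^b(\rho^bR^2+B)}{1-\rho}.\qquad∎$$
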